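# The Chvátal Rank of the Sequential Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many rounds of Chvátal–Gomory cuts are needed, in the worst case, to pass from the linear relaxation of a bounded knapsack problem with divisible weights to its integer hull. For $n$ binary variables, $(2n+1)/3$ rounds always suffice, and there are instances with powers of two as weights that need $2n/3-O(\sqrt n)$ rounds. For $n\ge2$ integer variables with strictly increasing divisible weights and upper bounds $s_1,\dots,s_n$, the worst case is exactly $1+\sum_{i<n}(s_i-1)$.

**Keywords:** Chvátal rank, cutting planes, divisible weights, integer programming, knapsack polytope.

## 1 Introduction

The subject of this paper is the polytope
$$P=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^n a_ix_i\le a_0,\ \ 0\le x_i\le s_i\ \text{ for } i=1,\dots,n\Big\},$$
where $a_0\ge0$ and $a_i,s_i\ge1$ are integers and $a_i$ divides $a_{i+1}$ for $1\le i<n$. Its integer hull $P_I$ is the *sequential knapsack polytope*. Put $P^{(0)}:=P$ and
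$$P^{(t+1)}:=\big\{x:\ c^Tx\le\lfloor\max\{c^Tz: z\in P^{(t)}\}\rfloor\ \text{ for all } c\in\mathbb Z^n\big\}.$$
These sets form a decreasing sequence of rational polytopes that reaches $P_I$ [1, 11]. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_I$.

Pochet and Weismantel [9] describe $P_I$ by inequalities that are built one item at a time and whose coefficients can grow exponentially. We ask how many rounds of cuts it takes to reproduce their description. Let $f_1<\dots<f_k$ be the distinct weights, $N_j$ the set of items of weight $f_j$, and $S_j:=\sum_{i\in N_j}s_i$. Our results are the following.

**Theorem 1.1.** If all $s_i=1$, then the rank of $P$ is at most $(2n+1)/3$. There are such instances, with all weights powers of two, whose rank is $2n/3-O(\sqrt n)$.

**Theorem 1.2.** For arbitrary upper bounds, the rank of $P$ is at most $1+\sum_{j<k}(S_j-1)$. For all $n\ge2$ and all $s_1,\dots,s_n$, equality holds for some instance with pairwise distinct weights.

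Divisible weights have received much attention. Hartmann and Olmstead [7] optimize over $P_I$ in time $O(n\log n)$, and Detti [3] carries the approach of [9] over to several knapsacks. Hartmann's report [6], which we know only through [9], gives a description and a separation algorithm for the 0/1 case with two weights.

Concerning rank, Chvátal, Cook and Hartmann [2] show that it is unbounded for knapsack problems. Eisenbrand and Schulz [4] prove the bound $O(n^2\log n)$ for all polytopes in the unit cube. Rothvoß and Sanità [10] construct polytopes of rank $\Omega(n^2)$ in the cube whose integer hulls are knapsack polytopes. For sequential knapsacks we know of no earlier linear upper bound.

In Section 2 we recast the inductive scheme of [9] in terms of random vectors. Section 3 analyses one round of cuts and proves the upper bound of Theorem 1.2. The upper bound of Theorem 1.1 is the topic of Section 4. Both lower bounds are proved in Section 5, and Section 6 lists some consequences.

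We use the following notation. For a real number $\xi$, we write $\xi^+:=\max\{\xi,0\}$, $\{\xi\}$ for its fractional part and $\|\xi\|$ for its distance to $\mathbb Z$. The *box* is the set $0\le x\le s$. We put $\bar x:=s-x$ and $x(R):=\sum_{i\in R}x_i$. The symbols $N_{<j}$, $N_{\le j}$, $N_{>j}$ denote the corresponding unions of weight classes.

A function on the box is *admissible* if it is the maximum of finitely many affine functions with integer coefficients and integer constant terms. Sums and maxima of admissible functions are admissible. Rounding each affine piece shows that, for admissible $F$,
$$\bar x(R)>F(x)-1\ \text{ on } P^{(t)}\quad\text{implies}\quad \bar x(R)\ge F(x)\ \text{ on } P^{(t+1)}.\tag{1}$$

## 2 A random decomposition

Measured in units of $f_j$, the capacities left before and after packing the class $N_j$, heaviest items first, are
$$V_j(x):=\Big\lfloor\frac{a_0}{f_j}\Big\rfloor-\sum_{i\in N_{>j}}\frac{a_i}{f_j}x_i,\qquad v_j(x):=V_j(x)-x(N_j).$$
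The function $V_k$ is constant. For $j<k$ we have
$$V_j=\rho_j+q_jv_{j+1},\qquad\text{where } q_j:=f_{j+1}/f_j,\quad \rho_j:=\lfloor a_0/f_j\rfloor\bmod q_j.$$
An integer point of the box lies in $P$ if and only if $v_1\ge0$.

The next lemma is a probabilistic form of the scheme in [9]. The two thresholds in its proof correspond to the two values in Lemma 3.1 of that paper.

**Lemma 2.1.** With every $x$ in the box one can associate a random integer vector $y$ in the box, with mean $x$, such that the following holds for all $j$.

(i) For every integer $p$,
$$\mathbb E(p-v_j(y))^+=\max_{T\subseteq N_j}\big\{\mathbb E(p+s(T)-V_j(y))^+-\bar x(T)\big\}.$$

(ii) For all integers $b\ge1$ and $g$, the function $x\mapsto\mathbb E(g-b\,v_j(y))^+$ is admissible.

**Proof.** We define $y_n,\dots,y_1$ in this order. Let $i\in N_j$, and let $V$ be $V_j(y)$ minus the coordinates in $N_j$ that are already defined. Put
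$$y_i:=\min\{s_i,(V-\Theta)^+\}.$$
As $\Theta$ runs through the integers, $\mathbb Ey_i$ decreases from $s_i$ to $0$. Hence $\mathbb Ey_i=x_i$ for a suitable independent random $\Theta$ with values in some pair of integers $\{\theta,\theta+1\}$.

The number $(p-V+y_i)^+$ is at least $(p-V)^+$ and at least $(p+s_i-V)^+-(s_i-y_i)$. If $p\le\theta$, the first bound is always attained, because $y_i>0$ implies $V-y_i\ge\Theta\ge p$. If $p\ge\theta+1$, the second is always attained, because $y_i<s_i$ implies $V-y_i\le\Theta\le p$. Therefore
$$\mathbb E(p-V+y_i)^+=\max\{\mathbb E(p-V)^+,\ \mathbb E(p+s_i-V)^+-\bar x_i\}.$$
Iterating over $N_j$ gives (i).

For integers $b\ge1$, $g$ and $v$ we have
$$(g-bv)^+=\sum_{l=0}^{b-1}\Big(\Big\lfloor\frac{g+l}b\Big\rfloor-v\Big)^+ .$$
So (ii) reduces to the case $b=1$ for the same $j$. That case follows from (i): directly if $j=k$, and from (ii) for $j+1$ with $b=q_j$ if $j<k$. ■

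From now on, $v_j$ and $V_j$ inside an expectation are evaluated at the random vector associated with $x$.

**Definition 2.2.** The *size* of $R\subseteq N_{\le j}$ at level $j$ is
$$u_j(R):=\Big\lceil\frac{\sum_{i\in R}a_is_i-(a_0\bmod f_j)}{f_j}\Big\rceil .$$

We have $u_j(\emptyset)=0$ and $u_j(R\cup T)=u_j(R)+s(T)$ for $T\subseteq N_j\setminus R$. For $j<k$, also $u_{j+1}(R)=\lceil(u_j(R)-\rho_j)/q_j\rceil$. Since $f_j\bar x(R)\ge\sum_{i\in R}a_i\bar x_i$, the knapsack inequality implies
$$\bar x(R)>u_j(R)-1-V_j(x)\quad\text{for all } x\in P.\tag{2}$$

**Example 2.3.** Consider $x_1+x_2+x_3+x_4+8x_5\le9$ with binary variables. Here $v_2=1-x_5$ and $V_1=1+8v_2$. A nonempty set $R\subseteq N_1$ has size $|R|$. The inequality $\bar x(R)\ge\mathbb E(|R|-V_1)^+$ reads $\bar x(R)\ge(|R|-1)x_5$, which is one of Padberg's configuration inequalities [8]. ■

## 3 One round of cuts

Fix $j<k$ and write $q=q_j$, $\rho=\rho_j$, $v=v_{j+1}$. For integers $1\le b\le q$ and $g\ge1$ put
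$$u(b,g):=\rho+g+(q-b)\Big\lfloor\frac{g-1}b\Big\rfloor .$$
This number increases with $g$.

**Lemma 3.1.** Let $R\subseteq N_{\le j}$ with $u_j(R)\ge u(b,g)$. If $\bar x(R)\ge\mathbb E(g-1-bv)^+$ holds on $P^{(t)}$, then $\bar x(R)\ge\mathbb E(g-bv)^+$ holds on $P^{(t+1)}$.

**Proof.** By (1) and Lemma 2.1 (ii), it suffices to show that $\bar x(R)>\mathbb E(g-bv)^+-1$ for $x\in P^{(t)}$. We have
$$\mathbb E(g-bv)^+=\mathbb E(g-1-bv)^++\Pr[bv\le g-1].$$
If the probability is less than one, we are done. Otherwise $v(y)\le\lfloor(g-1)/b\rfloor$ almost surely, and the same bound holds for the mean $v(x)$. Then (2) gives
$$\bar x(R)>u(b,g)-1-\rho-qv(x)\ge g-1-bv(x)=\mathbb E(g-bv)^+-1.\qquad■$$

We measure progress by the following statement, for integers $r,t\ge0$.

> $B_j(r,t)$: The inequality $\bar x(R)\ge\mathbb E(p-v_j)^+$ holds on $P^{(t)}$ for all $R\subseteq N_{<j}$ and all integers $0\le p\le\min\{r,u_j(R)\}$.

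Taking $R=\emptyset$, we see that $B_j(r,t)$ forces $v_j(y)\ge0$ almost surely for every $x\in P^{(t)}$. In particular, $B_1(0,t)$ implies $P^{(t)}=P_I$.

By Lemma 2.1 (i), proving $B_j(r,t)$ means proving on $P^{(t)}$ the inequalities
$$\bar x(R\cup T)\ge\mathbb E(p+s(T)-V_j)^+\tag{3}$$
for all $R,p$ as above and all $T\subseteq N_j$. Here $p+s(T)\le u_j(R\cup T)$. Since $V_k$ is constant, (1) and (2) show that $B_k(r,1)$ holds for every $r$.

**Proof of the upper bound in Theorem 1.2.** It suffices to show that $B_{j+1}(1,t)$ implies $B_j(1,t+S_j-1)$. Consider (3) and put $g:=p+s(T)-\rho$, so that its right hand side is $\mathbb E(g-qv)^+$. On $P^{(t)}$ we have $v\ge0$ almost surely. Hence (3) is trivial if $g\le0$.

If $g\ge1$, then $u_{j+1}(R\cup T)\ge1$, and on $P^{(t)}$
$$\bar x(R\cup T)\ge\mathbb E(1-v)^+=\mathbb E(1-qv)^+.$$
By Lemma 3.1 with $b=q$, inequality (3) holds $g-1$ rounds later. This is enough unless $p=1$, $\rho=0$ and $T=N_j$. In that case both $R$ and $T$ have positive size at level $j+1$. Adding their inequalities gives
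$$\bar x(R\cup T)\ge2\,\mathbb E(1-v)^+=\mathbb E(2-qv)^+$$
on $P^{(t)}$, and $g-2=S_j-1$ further rounds suffice. ■

## 4 The 0/1 case

In this section all $s_i$ equal one. We save rounds by first deriving inequalities for subsets and then averaging them.

**Example 2.3 continued.** The first round gives $\bar x(R)\ge x_5$ for all pairs $R\subseteq N_1$. Averaging gives $\bar x(N_1)\ge2x_5$ at no cost. By Lemma 3.1, the inequality $\bar x(N_1)\ge3x_5$ holds after the second round. ■

We keep the notation $j,q,\rho,v$ of Section 3. All sizes refer to level $j$.

**Lemma 4.1.** A set $R\subseteq N_{\le j}$ of size $u\ge1$ can be partitioned into $u$ parts such that any union of $u'$ parts has size $u'$.

**Proof.** A subset of $N_{\le j}$ of weight at least $f_j$ contains one of weight exactly $f_j$, obtained by taking items in order of decreasing weight. Remove $u-1$ such subsets from $R$. The remainder has size one and is the last part. ■

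Suppose that $\bar x(R')\ge F(x)$ for all sets $R'$ of size $u'\ge1$. By Lemma 4.1, we then have $\bar x(R)\ge(u/u')F(x)$ for all $R$ of size $u\ge u'$. We call this step *averaging*.

Let $C\ge0$ be a real number such that $B_{j+1}(r,\lfloor C+2r/3\rfloor)$ holds for all $r\ge0$. We only consider times $t\ge\lfloor C\rfloor$, so $v\ge0$ almost surely. Let $t(b,g)$ be the first such time at which
$$\bar x(R)\ge\mathbb E(g-bv)^+\quad\text{for all } R\subseteq N_{\le j} \text{ of size } u(b,g)$$
holds on $P^{(t)}$. Put $\psi(1):=0$ and $\psi(q):=2\rho$. For $1<b<q$ put
$$\psi(b):=\begin{cases}\rho,&\text{if } 2\rho\le q,\\ b-1,&\text{if } 2\rho>q.\end{cases}$$

**Lemma 4.2.** If $b=q$ or $b$ divides $g$, then $t(b,g)\le C+(2g+\psi(b))/3$.

**Proof.** We use induction on $b$. A set of size $u(1,g)$ has size $g$ at level $j+1$, so the case $b=1$ is our assumption. Let $b\ge2$. Under the hypothesis of the lemma,
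$$u:=u(b,g)=q\alpha+b,\qquad\text{where } \alpha:=\frac gb-1+\frac\rho q .$$

(i) *The case $g\le b$.* For all $1\le g\le b$ we have $u(b,g)=\rho+g$ and $(g-bv)^+=g(1-v)^+$. Write $t_g:=t(b,g)$, so that $t_1\le C+2/3$. If $\rho=0$, averaging gives $t_g\le t_1$.

Let $\rho\ge1$. Averaging and Lemma 3.1 give $t_g\le t_{g-1}+1$. For $g\ge\rho+2$ they even give $t_g\le t_{g-2}+1$, because then
$$(g-2)\frac{\rho+g}{\rho+g-2}\ge g-1 .$$
By induction on $g$ we obtain $3(t_g-C)\le2g+\min\{\rho,g-1\}\le2g+\psi(b)$.

(ii) *The case $b=2<g$.* Put $h:=\lfloor g/2+1-\rho/q\rfloor$. Since $q=2$ or $g$ is even, we have $g/2\le h\le g$. If $\rho=0$, then $2h\ge g+1$.

Write $h=r_1+r_2$ with $r_1=\lceil h/2\rceil$. Then $r_2\ge1$ and
$$u(1,r_1)+u(1,r_2)=2\rho+q(h-2)+2\le u .$$
By Lemma 4.1, a set $R$ of size $u$ contains disjoint sets of these two sizes. Adding their inequalities gives $\bar x(R)\ge\mathbb E(h-2v)^+$ by time $C+2r_1/3$. After $g-h$ applications of Lemma 3.1,
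$$3(t(2,g)-C)\le2r_1+3(g-h)\le2g+(g+1-2h)\le2g+\psi(2).$$
The last step uses that $\psi(2)\ge1$ if $\rho\ge1$.

(iii) *The case $3\le b<g$.* If $b=q$, put $\kappa:=\min\{\rho,3\}$. If $b<q$, put $\kappa:=1$ when $2\rho>q$ and $\kappa:=0$ otherwise. Then $\psi(b)-\psi(b')\ge\kappa$ for all $1\le b'<b$. Define
$$r:=\Big\lfloor\frac g{b+1}\Big\rfloor,\qquad\tau:=g-br,\qquad d:=\max\Big\{1,\Big\lceil\frac{\tau-\kappa}{2r}\Big\rceil\Big\}.$$
We have $1\le r\le\tau\le r+b$ and $d\le\lceil(b+1)/2\rceil\le b-1$. Moreover,
$$\tau\le2dr+\kappa,\qquad\text{and}\qquad\tau\ge2r(d-1)+1+\kappa\ \text{ if } d\ge2.\tag{4}$$

We apply the induction hypothesis to $b':=b-d$ and $g':=b'r$. The corresponding size is
$$u':=u(b',g')=\rho+q(r-1)+b-d=u-\frac{q\tau}b-d .$$
Put $h:=\min\{br,\lfloor g'u/u'\rfloor\}$. For $v\ge0$ we have
$$\frac u{u'}(g'-b'v)^+\ge h\Big(1-\frac vr\Big)^+\ge(h-bv)^+ .$$
Averaging and Lemma 3.1 therefore give $t(b,g)\le t(b',g')+g-h$. It remains to prove $3(g-h)\le2(g-g')+\kappa$. With $m:=h-g'$, this reads
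$$3m\ge\tau+dr-\kappa.\tag{5}$$

The inequality $g'u\ge bru'$ is equivalent to $d\alpha\le\tau$. If it holds, then $m=dr$ and (5) follows from (4). So assume $d\alpha>\tau$. Then
$$m=\Big\lfloor\frac{g'(u-u')}{u'}\Big\rfloor,\qquad\alpha=r-1+\frac\tau b+\frac\rho q .$$

(iii) (a) *$b<q$.* Here $\tau=be$ for an integer $e\ge1$. Suppose $d\ge2$. Then $2r<\tau\le r+b$, so $e=1$. Since $\rho/q\le(1+\kappa)/2\le r$, we get
$$d\alpha\le dr+d(1+\kappa)/2\le2r(d-1)+1+\kappa\le\tau,$$
a contradiction. Hence $d=1$, and $\alpha>\tau$ gives $r>(b-1)e$. As $u'\le qr+b-2$, it follows that $r(eq+1)\ge eu'$. Thus $m\ge(b-1)e\ge2\tau/3$, which implies (5) because $\tau\ge r$.

(iii) (b) *$b=q$ and $d=1$.* Here
$$m=\Big\lfloor(\tau+1)\frac{(q-1)r}{qr-1+\rho}\Big\rfloor .$$
If $\rho\le1$, the fraction is at least $2/3$, so $3m\ge2\tau\ge\tau+r$.

If $\rho\ge2$, then $\kappa\ge2$. The fraction is at least $2r/(3r+1)$, because $\rho\le q-1$ and $(q-3)(r-1)\ge0$. From $\alpha>\tau$ we get $\tau<3r/2$. Hence $m\ge\lfloor2\tau/3\rfloor$ and $3m\ge2\tau-2\ge\tau+r-\kappa$.

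(iii) (c) *$b=q$ and $d\ge2$.* We use the relations
$$q\ge\tau-r\ge r(2d-3)+1+\kappa,\qquad\alpha\le r+\frac{r+\rho}q,$$
$$d(r+1)=2r(d-1)+2-(d-2)(r-1).$$
If $\rho\ge4$, then $\kappa=3$ and
$$d\alpha<d(r+1)+\frac{dr}q<d(r+1)+2\le\tau,$$
a contradiction. So $\kappa=\rho$, and therefore $\alpha<r+1$.

Now $\tau<d(r+1)$ and (4) force $\rho=0$, $\tau=2r(d-1)+1$ and $(d-2)(r-1)=0$. If $r=1$, then $d\alpha=d\tau/q<\tau$, which is excluded. Hence $r\ge2$, $d=2$, $\tau=2r+1$ and $q\ge r+1$. We obtain
$$m=\Big\lfloor(2r+3)\frac{(q-2)r}{qr-2}\Big\rfloor\ge\Big\lfloor\frac{(2r+3)r}{r+2}\Big\rfloor\ge2r-1 .$$
So $3m\ge4r+1=\tau+dr$, which proves (5). ■

**Proof of the upper bound in Theorem 1.1.** Put $C_j:=1+\frac23\sum_{j\le l<k}|N_l|$. We show by downward induction on $j$ that $B_j(r,\lfloor C_j+2r/3\rfloor)$ holds for all $r\ge0$. This is true for $j=k$.

For $j<k$, consider (3) and put $W:=p+|T|\le r+|N_j|$. If $W\le\rho$, the right hand side of (3) vanishes from time $\lfloor C_{j+1}\rfloor$ on. Otherwise $R\cup T$ contains a set of size $W=u(q,W-\rho)$. By Lemma 4.2 with $C=C_{j+1}$, inequality (3) holds by time
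$$C_{j+1}+\frac{2(W-\rho)+2\rho}3\le C_j+\frac{2r}3 .$$
This completes the induction. The rank is thus at most $C_1\le1+2(n-1)/3$. ■

## 5 Explicit instances

To bound the rank from below we exhibit points that survive many rounds, as in [2]. The next lemma puts this method in the form that we need.

**Lemma 5.1.** Let $K$ be the set of integer solutions of a sequential knapsack problem, and let $Z_0,\dots,Z_\ell$ be subsets of its box with $Z_\ell\not\subseteq\operatorname{conv}K$. Assume:

> For all $t<\ell$, $z\in Z_{t+1}$ and integer vectors $c\ge0$ with $c^Tz>\max_{x\in K}c^Tx$, there is $z'\in Z_t$ with $c^Tz'\ge c^Tz+1$.

Add an item of weight $M$, with any positive upper bound, and increase the capacity by $M$. If $M$ is a sufficiently large multiple of the other weights, then the new relaxation $P$ has rank greater than $\ell$.

**Proof.** For large $M$, the integer points of $P$ are the points $(x,0)$ with $x$ integer in the box and the points $(x,1)$ with $x\in K$. So $P_I$ does not depend on $M$. Choose $0<\eta<1$ with $Z_\ell\times\{1-\eta\}\not\subseteq P_I$. Then choose $M$ so large that $Z_0\times\{1-\eta\}\subseteq P$.

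We show by induction that $Z_t\times\{1-\eta\}\subseteq P^{(t)}$. Over a down-monotone polytope in the nonnegative orthant, a vector and its positive part have the same maximum. Hence every $P^{(t+1)}$ is down-monotone and is defined by nonnegativity and the cuts with nonnegative coefficients.

Let $(c,c_0)\ge0$ be integer, let $\delta$ be its maximum over $P^{(t)}$, and let $z\in Z_{t+1}$. If $c^Tz\le\max_Kc^Tx$, then the value at $(z,1-\eta)$ is at most the value at an integer point of $P$. Otherwise, comparison with $(z',1-\eta)$ shows that it is at most $\delta-1$. In both cases it is at most $\lfloor\delta\rfloor$. ■

The first family consists of lexicographic sets, whose convex hulls are described by Gupte [5].

**Proof of the lower bound in Theorem 1.2.** Take the items $1,\dots,n-1$ with $a_1=1$ and $a_{i+1}=(s_i+1)a_i$. The capacity is the weight of $\theta:=(0,1,\dots,1)\in\mathbb Z^{n-1}$. Start with $z^0:=(s_1,\dots,s_{n-1})$. Obtain $z^{t+1}$ from $z^t$ by subtracting one from the last coordinate $i$ with $z^t_i>\theta_i$. After
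$$\ell:=\sum_{i<n}(s_i-1)$$
steps we reach $(1,\dots,1)$, which violates the knapsack inequality. Put $Z_t:=\{z^t\}$.

Suppose step $t$ changes coordinate $i$. If $c_i\ge1$, then $c^Tz^t\ge c^Tz^{t+1}+1$. If $c_i=0$, then $z^{t+1}$ has the same value as the feasible point $(s_1,\dots,s_{i-1},0,1,\dots,1)$. Lemma 5.1 now gives rank at least $\ell+1$. ■

For the 0/1 case we use an idea of Rothvoß and Sanità [10]: a cut is weak unless its coefficients are close to a multiple of the weights. To reach the constant $2/3$ we follow a continuum of points that move at different speeds. The required arithmetic is contained in the next lemma.

**Lemma 5.2.** Let $D\ge0$ be an integer, $\xi\ge0$ and $\xi+2^{-D}\le\zeta<1$. Then
$$\sum_{0\le l<D,\ \{2^l\zeta\}\ge1/2}\|2^l\xi\|\ \ge\ \xi .$$

**Proof.** We use induction on $D$, the case $D=0$ being vacuous. If $\zeta<1/2$, apply the statement for $D-1$ to $2\xi$ and $2\zeta$. If $\xi<1/2\le\zeta$, the term $l=0$ equals $\xi$. If $\xi\ge1/2$, the term $l=0$ equals $1-\xi$. The remaining terms then sum to at least $2\xi-1$, by the statement for $2\xi-1$ and $2\zeta-1$. ■

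**Proof of the lower bound in Theorem 1.1.**

*The instance.* Let $m\ge2$. The set $I$ of *main* items contains $m$ items of each weight $1,2,\dots,2^{m-1}$. Their total weight is $A=m(2^m-1)$. Put $L:=m+1+\lceil\log_2m\rceil$, so that $2^L\ge2A$. We add two *auxiliary* items of each weight $1,2,\dots,2^{L-1}$ and one item $*$ of weight $2^L$. The capacity is $A+2^L-1$. Let $K$ be the set of feasible 0/1 vectors.

For $x\in[0,1]^I$ and $w\in\mathbb R$, let $\langle x,w\rangle$ be the point with main coordinates $x$, auxiliary coordinates $1/2$, and
$$x_*=2^{-L}\Big(A-\sum_{i\in I}a_ix_i+w\Big).$$
It depends affinely on $(x,w)$, and its weight exceeds the capacity by $w$. It lies in the unit cube if $0\le w\le A$.

We claim that $\langle x,0\rangle\in\operatorname{conv}K$ for $x\in\{0,1\}^I$. Draw $U$ uniformly from $\{0,\dots,2^L-1\}$ and write
$$A-\sum_{i\in I}a_ix_i+2^L-1-U=U'+2^Ly_*,\qquad0\le U'<2^L,\quad y_*\in\{0,1\}.$$
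Then $U'$ is uniform as well. Together with $x$ and $y_*$, the binary digits of $U$ and $U'$ form a random element of $K$ with mean $\langle x,0\rangle$.

*The points.* Put $\varepsilon:=2^{-m}$. For $\nu\in[\varepsilon,1)$ and $\sigma\in\{0,1\}^I$, let $j$ be given by $2^{-j-1}\le\nu<2^{-j}$. Call $i\in I$ *light* if $a_i\le2^j$, that is, if $\nu a_i<1$, and *heavy* otherwise. Define $y(\nu,\sigma):=\langle x,w(\nu)\rangle$ by
$$x_i:=\begin{cases}1-a_i2^{-j-1},&\text{if } i \text{ is light},\\ \sigma_i,&\text{if } i \text{ is heavy and } \{\nu a_i\}<1/2,\\ 1-\sigma_i,&\text{if } i \text{ is heavy and } \{\nu a_i\}\ge1/2,\end{cases}\qquad w(\nu):=\sum_{i\text{ light}}a_ix_i .$$
For $\lambda\in(\varepsilon,1]$, let $z_t(\lambda,\sigma)$ be the mean of $y(\nu,\sigma)$ over $\nu\in[\varepsilon,\lambda)$, with its excess $w$ lowered by $t/(\lambda-\varepsilon)$. Let $Z_t$ consist of those points $z_t(\lambda,\sigma)$ whose excess is positive. They lie in the unit cube and outside $\operatorname{conv}K$.

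An item of weight $2^l$ contributes
$$\sum_{e=1}^{m-l}2^{-e}(1-2^{-e})\ge\frac23-2^{l-m}$$
to $\int_\varepsilon^1w(\nu)\,d\nu$. So this integral exceeds $\frac23m^2-m$, and
$$Z_t\ne\emptyset\quad\text{for all } t\le\tfrac23m^2-m.\tag{6}$$

*The cuts.* Let $c\ge0$ be an integer vector. Put $\mu:=c_*2^{-L}$ and $\gamma_i:=c_i-\mu a_i$ for $i\in I$, and define
$$F(\langle x,w\rangle):=\mu w+\sum_{i\in I}(\gamma_ix_i-\gamma_i^+).$$
Let $\sigma^*_i:=1$ if $\gamma_i>0$ and $\sigma^*_i:=0$ otherwise. Then
$$F(z)=c^Tz-c^T\langle\sigma^*,0\rangle .$$
By the claim above, $c^Tz>\max_Kc^Tx$ implies $F(z)>0$. In turn, $F(z)>0$ implies that $\mu>0$ and that $z$ has positive excess.

We next show that
$$F(y(\nu,\sigma^*))\le0\quad\text{whenever } \mu+\varepsilon\le\nu<1.\tag{7}$$
Put $\xi:=2^{j+1}\mu-1$ and $\zeta:=2^{j+1}\nu-1$. Including its share of $\mu w(\nu)$, a light item contributes $c_ix_i-(c_i-\mu a_i)^+$ to $F$. This is zero if $c_i=0$ and at most $a_i(\mu-2^{-j-1})$ if $c_i\ge1$. The light items weigh less than $m2^{j+1}$, so together they contribute at most $m\xi^+$.

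A heavy item contributes zero if $\{\nu a_i\}<1/2$, and $-|\gamma_i|\le-\|\mu a_i\|$ otherwise. This proves (7) if $\xi\le0$. If $\xi>0$, put $D:=m-j-1$. The heavy weights are $2^{j+1+l}$ for $0\le l<D$, and $\xi+2^{-D}\le\zeta<1$. By Lemma 5.2 the heavy items contribute at most $-m\xi$. So (7) holds in both cases.

*The condition of Lemma 5.1.* Let $z=z_{t+1}(\lambda,\sigma)\in Z_{t+1}$ with $F(z)>0$. Since $F$ is affine,
$$F(z)=\frac1{\lambda-\varepsilon}\Big(\int_\varepsilon^\lambda F(y(\nu,\sigma))\,d\nu-\mu(t+1)\Big).\tag{8}$$
We modify $z$ in three steps.

First, replace $\sigma$ by $\sigma^*$. Item $i$ is heavy precisely for $\nu\ge1/a_i$, and $1/a_i>\varepsilon$. On any interval starting at $1/a_i$, the condition $\{\nu a_i\}<1/2$ holds at least half of the time. So the $i$-th coordinate of $z$ is nondecreasing in $\sigma_i$, while the excess does not depend on $\sigma$. Hence $F$ does not decrease.

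Second, replace $\lambda$ by $\lambda^*:=\min\{\lambda,\mu+\varepsilon\}$. By (7), the positive bracket in (8) does not decrease, and the denominator does not increase.

Third, replace $t+1$ by $t$. This increases $F$ by $\mu/(\lambda^*-\varepsilon)\ge1$.

The resulting point $z':=z_t(\lambda^*,\sigma^*)$ satisfies $F(z')\ge F(z)+1>0$. So $z'\in Z_t$ and $c^Tz'\ge c^Tz+1$.

By (6) and Lemma 5.1, with $M$ a power of two, we obtain an instance with $m^2+2L+2$ binary variables and rank greater than $\frac23m^2-m$. For given large $n$, choose $m$ maximal with $m^2+2L+2\le n$, and pad with items of weight one whose coordinates are zero in all the points above. Then $m^2=n-O(\sqrt n)$, and the theorem follows. ■

## 6 Extensions

The closure operation respects inclusion and commutes with the substitution $x_i\mapsto s_i-x_i$. Consequently, if one row of a 0/1 program has $n$ nonzero integer coefficients whose absolute values form a divisibility chain, and an integer right hand side, then every inequality valid for the 0/1 solutions of that row holds after $\lfloor(2n+1)/3\rfloor$ rounds. Both upper bounds also hold when the knapsack inequality is replaced by an equation, because the equation defines a face of $P_I$.

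Theorem 1.1 determines the leading term of the largest rank in the 0/1 case. We do not know whether its distance from $2n/3$ stays bounded as $n$ grows.
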